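\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\inbox}[1]{\par\medskip\noindent
  \framebox[\textwidth]{\parbox{0.95\textwidth}{#1}}\par\medskip}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\E}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\kgap}{\kappa_{\rm gap}}
\newcommand{\alg}{\textsf{ADPREC}}
\DeclareMathOperator{\tr}{tr}

\title{An elementary convergence proof for adaptive first-order\\
methods in the nonconvex case, including AdaNorm,\\
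AdaGrad, adaptive Muon and Shampoo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Gratton and Toint on the global rate
of convergence of adaptively preconditioned stochastic gradient methods
(ADPREC) for nonconvex problems. No assumption is added and no constant is
increased. The proof follows one scalar, the square root of the trace of the
preconditioner, in place of the trace of its square root. It needs neither
operator monotone functions nor trace inequalities for the square root of a
sum. The same argument applies when the preconditioner is built from the
momentum, and also to two-sided Shampoo.
\end{abstract}

{\small\textbf{Keywords:} Nonconvex optimization, adaptive preconditioning,
global rate of convergence, AdaGrad, Muon, Shampoo.}

\section{Introduction}

This paper is about stochastic first-order methods for the problem
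\begin{equation}\label{problem}
\min_X f(X),
\end{equation}
in which $f$ is smooth but need not be convex, and the gradient
$G(X)=\nabla f(X)$ is only accessible through a random estimate. Many such
methods scale their steps by a preconditioner accumulated from past estimates.
Examples are AdaNorm \cite{StreMcMa10,WardWuBott19}, full and diagonal AdaGrad
\cite{DuchHazaSing11,McMaStre10}, Shampoo \cite{GuptKoreSing18} and the
adaptive version \cite{ZhanLiuScha25} of Muon \cite{Jordetal24}.

Individual methods are analyzed in the nonconvex case in
\cite{WardWuBott19,WangZhanMaChen23,LiDongLin26}, among others. Whole families
are treated in \cite{GuptKoreSing17,Xieetal25,Kova25} for convex $f$, and in
\cite{XieWangWuLi25} for nonconvex $f$ in terms of an ``adaptive smoothness''
constant. The work closest to the present one is that of Gratton and Toint
\cite{GT26}, whose \alg\ framework gives each block of variables its own norm
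and preconditioner. Their main result \cite[Theorem~3.10]{GT26} bounds the
average expected gradient norm by a multiple of $\Theta_k/\sqrt{k+1}$, where
$\Theta_k$ is an explicit function of the accumulated oracle error. It holds
for every stepsize and allows unbounded gradients. The analysis has since been
adapted to asynchronous methods \cite{GT26async}.

The proof in \cite{GT26} goes through seven lemmas and two intermediate
theorems. It controls $\tr(\Gamma_k^{1/2})$, where $\Gamma_k$ is the
preconditioner, by means of a commutator computation, the derivative of a
spectral function, operator monotonicity and a case analysis of an implicit
inequality. In the last step, however, this quantity only serves as an upper
bound for
\[
r_k=\sqrt{\tr(\Gamma_k)}.
\]
We work with $r_k$ from the start. Since the trace is linear, $r_k$ obeys the
scalar recurrence of the AdaNorm denominator, whatever the geometry of the
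blocks. This leads to the following contributions.
\begin{enumerate}
\item We prove \cite[Theorem~3.10]{GT26} at full strength in about a page
  (Lemma~\ref{lem:sums} and Theorem~\ref{thm:main}). Every matrix estimate in
  this proof is an elementary inequality between the eigenvalues of a single
  matrix, and no case analysis is needed.
\item The proof uses less than the structural identities assumed in
  \cite{GT26}. It therefore extends to two-sided Shampoo, whose coverage is
  raised as a question in the conclusions of that paper. A slightly sharper
  form of the momentum result \cite[Theorem~3.13]{GT26} also follows.
\end{enumerate}

Several ingredients are borrowed, although all are proved here. Playing a
square root against a logarithm is the usual plan for AdaNorm
\cite{WardWuBott19}, and is also that of \cite{GT26}. The Cauchy--Schwarz
treatment of the oracle error and the form of $\Theta_k$ come from
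\cite{GT26}. The determinant estimate in Lemma~\ref{lem:sums} is the classical
one used by Hazan, Agarwal and Kale \cite{HazaAgarKale07}, and bounding the
largest eigenvalue by the trace is a common device (see
\cite[Appendix~C]{Vaswetal20} for instance). What we add is the observation
that, for the potential $r_k$, these tools suffice for the whole framework and
lose nothing in the final bound.

Section~\ref{sec:algo} recalls the framework and Section~\ref{sec:theory}
contains the proof. Specific methods are discussed in Section~\ref{sec:appl},
and Section~\ref{sec:concl} concludes.

\medskip\noindent
\textbf{Notations:} We write $\ip{A,B}_F=\tr(A^TB)$, with associated norm
$\|\cdot\|_F$, and $A\preceq B$ when $B-A$ is positive semidefinite. A product
in which $u$ multiplies a function of $\log u$ is read as zero at $u=0$.
Results of \cite{GT26} are numbered as in its version of 27 August 2026.

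\section{Block structure and algorithm}\label{sec:algo}

The setting is that of \cite{GT26}. The variable is $X=(X_1,\ldots,X_L)$, where
$X_\ell\in\mathbb{R}^{n_\ell\times m_\ell}$, and we set $d_\ell=n_\ell m_\ell$
and $N=\sum_\ell d_\ell$. Block $\ell$ carries a norm $\|\cdot\|_\ell$ with
dual $\|\cdot\|_{*,\ell}$. On the product space, the pairing, the norm and its
dual are
\[
\ip{W,V}=\sum_{\ell=1}^L\ip{W_\ell,V_\ell}_F,\qquad
\|V\|^2=\sum_{\ell=1}^L\|V_\ell\|_\ell^2,\qquad
\|W\|_*^2=\sum_{\ell=1}^L\|W_\ell\|_{*,\ell}^2 .
\]
A method is specified on each block by two kinds of measurable maps. The
normalization $\calN_\ell(W)$ is a maximizer of $\ip{W,V}_F$ over
$\|V\|_\ell\le1$ if $W\ne0$, and $\calN_\ell(0)=0$. The update
$\calU_{k,\ell}(W)$ is a symmetric positive semidefinite matrix. Its order is
$n_\ell$, or $d_\ell$ if the preconditioner acts on the vectorized block.

\inbox{\medskip
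\textbf{Algorithm 2.1: \alg\ \cite{GT26}}\\[1ex]
Given $X_0$ and $\eta,\varsigma>0$, set $\Gamma_{-1,\ell}=\varsigma I$ for
every $\ell$. For $k=0,1,\ldots$
\begin{enumerate}
\item Draw $\xi_k$ and form an estimate $\tG_k=\tG(X_k,\xi_k)$ of $G_k=G(X_k)$.
\item For every block $\ell$, set
\[
\Gamma_{k,\ell}=\Gamma_{k-1,\ell}+\calU_{k,\ell}(\tG_{k,\ell}),\qquad
Z_{k,\ell}=\Gamma_{k,\ell}^{-1/2}\tG_{k,\ell},\qquad
D_{k,\ell}=\|Z_{k,\ell}\|_{*,\ell}\,\calN_\ell(Z_{k,\ell}).
\]
\item Set $X_{k+1}=X_k-\eta D_k$.
\end{enumerate}}

\noindent
Since $\calN_\ell(W)$ has unit norm for $W\neq0$, we have $\|D_k\|=\|Z_k\|_*$.
The expectation conditioned on $\xi_0,\ldots,\xi_{k-1}$ is written
$\mathbb{E}_k$.

\section{Convergence analysis}\label{sec:theory}

The four assumptions are those of \cite{GT26}. Two concern the problem and two
the method.

\begin{assumption}[Boundedness]\label{ass:low}
$f(X)\ge\flow$ for some constant $\flow$ and all $X$.
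\end{assumption}

\begin{assumption}[Smoothness]\label{ass:lip}
$f$ is continuously differentiable and, for some $L_G\ge0$,
$\|G(X)-G(Y)\|_*\le L_G\|X-Y\|$ for all $X$ and $Y$.
\end{assumption}

\begin{assumption}[Structural identities]\label{ass:id}
For all $k$ and $\ell$,
\[
\ip{\tG_{k,\ell},D_{k,\ell}}_F
=\tr\big(\Gamma_{k,\ell}^{-1/2}\calU_{k,\ell}(\tG_{k,\ell})\big)
\quad\mbox{and}\quad
\|Z_{k,\ell}\|_{*,\ell}^2
=\tr\big(\Gamma_{k,\ell}^{-1}\calU_{k,\ell}(\tG_{k,\ell})\big).
\]
\end{assumption}

\begin{assumption}[Compatibility]\label{ass:comp}
For some $\kappa_\circ>0$ and all $k$, $\ell$ and $W$,
$\|W\|_{*,\ell}^2\le\kappa_\circ^2\tr\big(\calU_{k,\ell}(W)\big)$.
\end{assumption}

\subsection{Two telescoping sums}

We first dispose of the blocks. Let $U_j$ be the block-diagonal matrix with
blocks $\calU_{j,\ell}(\tG_{j,\ell})$, completed if necessary by a zero block
so that its order is $N$. Set
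\begin{equation}\label{r-def}
\Gamma_j=\varsigma I_N+\sum_{i=0}^jU_i
\quad\mbox{and}\quad
r_j=\sqrt{\tr(\Gamma_j)}\qquad(j\ge-1).
\end{equation}
The leading diagonal blocks of $\Gamma_j$ are the $\Gamma_{j,\ell}$, and
$r_{-1}=\sqrt{N\varsigma}$. No eigenvalue of $\Gamma_j$ exceeds $r_j^2$, so
$\Gamma_j^{-1/2}\succeq I_N/r_j$. Summing Assumptions~\ref{ass:id} and
\ref{ass:comp} over the blocks therefore gives
\begin{equation}\label{three}
\ip{\tG_j,D_j}\ge\frac{\tr(U_j)}{r_j},\qquad
\|D_j\|^2\le\tr(\Gamma_j^{-1}U_j),\qquad
\|\tG_j\|_*^2\le\kappa_\circ^2\tr(U_j).
\end{equation}
The proof of the rate uses nothing else about Steps~1 and~2 of the algorithm.

\inbox{\begin{lemma}\label{lem:sums}\rm
Suppose that \eqref{three} holds for all $j$. Then, for every realization and
every $k\ge0$, $\|D_k\|^2\le N$,
\begin{equation}\label{sums}
\sum_{j=0}^k\ip{\tG_j,D_j}\ge r_k-r_{-1}
\qquad\mbox{and}\qquad
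\sum_{j=0}^k\|D_j\|^2\le2N\log\frac{r_k}{r_{-1}}.
\end{equation}
\end{lemma}}

\begin{proof}
The first sum telescopes, because
$\tr(U_j)/r_j=(r_j^2-r_{j-1}^2)/r_j\ge r_j-r_{j-1}$.
The matrix $\Gamma_j^{-1}\Gamma_{j-1}=I_N-\Gamma_j^{-1}U_j$ is similar to
$\Gamma_j^{-1/2}\Gamma_{j-1}\Gamma_j^{-1/2}$, so its eigenvalues $\lambda_i$
are positive. Hence
\[
\|D_j\|^2\le\sum_{i=1}^N(1-\lambda_i)\le-\sum_{i=1}^N\log\lambda_i
=\log\det\Gamma_j-\log\det\Gamma_{j-1}.
\]
The first inequality shows that $\|D_j\|^2\le N$. To finish, sum over $j$ and
note that $\det\Gamma_{-1}=(r_{-1}^2/N)^N$, while $\det\Gamma_k\le(r_k^2/N)^N$
by the arithmetic-geometric mean inequality.
\end{proof}

\subsection{Global rate of convergence}

The lemma says that the total predicted decrease is at least linear in $r_k$,
whereas the total squared steplength is at most logarithmic. As $f$ is bounded
below, this limits the size of $r_k$.

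\inbox{\begin{theorem}\label{thm:main}\rm
Let \alg\ be applied to \eqref{problem} under Assumptions~\ref{ass:low} to
\ref{ass:comp}. Let $k\ge0$ and suppose that, for some $\nu_k,\omega\ge0$,
\begin{equation}\label{var}
\sum_{j=0}^k\E{\|\tG_j-G_j\|_*^2}\le\nu_k^2+\omega^2\sum_{j=0}^k\E{\|D_j\|^2}.
\end{equation}
Define
\[
\kgap=\frac{f(X_0)-\flow}{\eta}+N\sqrt\varsigma,\qquad
b=12\sqrt N\,\nu_k,\qquad
c=24N\Big(\omega+\frac{L_G\eta}{2}\Big),
\]
\begin{equation}\label{Theta}
\Theta_k=\max\left[\,e,\ \frac{1}{\sqrt{N\varsigma}},\ 3\kgap,\
b\sqrt{\max[1,\log b]},\ c\log c\,\right].
\end{equation}
Then $\E{r_k}\le\Theta_k$ and
\begin{equation}\label{rate}
\sum_{j=0}^k\E{\|\tG_j\|_*}\le\kappa_\circ\sqrt{k+1}\,\Theta_k.
\end{equation}
If in addition $\mathbb{E}_j[\tG_j]=G_j$ for all $j$, then
\begin{equation}\label{truerate}
\min_{0\le j\le k}\E{\|G_j\|_*}\le\frac1{k+1}\sum_{j=0}^k\E{\|G_j\|_*}
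\le\frac{\kappa_\circ\Theta_k}{\sqrt{k+1}}.
\end{equation}
\end{theorem}}

\begin{proof}
Let $t=\E{r_k}$ and $\zeta=\sum_{j=0}^k\E{\|D_j\|^2}\le N(k+1)$.
Assumption~\ref{ass:lip} gives
$f(X_{j+1})\le f(X_j)-\eta\ip{G_j,D_j}+\frac12L_G\eta^2\|D_j\|^2$, and so
\[
\ip{\tG_j,D_j}\le\frac{f(X_j)-f(X_{j+1})}{\eta}
+\|\tG_j-G_j\|_*\|D_j\|+\frac{L_G\eta}{2}\|D_j\|^2 .
\]
Sum over $j$, use $f(X_{k+1})\ge\flow$ and take expectations. By the
Cauchy--Schwarz inequality and \eqref{var}, the middle terms contribute at most
$\sqrt{(\nu_k^2+\omega^2\zeta)\zeta}\le\nu_k\sqrt\zeta+\omega\zeta$. The first
part of \eqref{sums} and $r_{-1}\le N\sqrt\varsigma$ then yield
\begin{equation}\label{t-bound}
t\le\kgap+\nu_k\sqrt\zeta+\Big(\omega+\frac{L_G\eta}{2}\Big)\zeta .
\end{equation}
In particular $t$ is finite. The second part of \eqref{sums} and Jensen's
inequality yield
\begin{equation}\label{zeta-bound}
\zeta\le2N\log\frac{t}{\sqrt{N\varsigma}} .
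\end{equation}

Suppose that $t>\Theta_k$. Then $t>1/\sqrt{N\varsigma}$, so
$\zeta\le4N\log t$. Since $\log(t/u)\le t/u$ for $u>0$, we have
\begin{equation}\label{ulog}
u\log t\le u\log u+t\qquad(u\ge0).
\end{equation}
Taking $u=b$ and $u=c$, and using $t>\Theta_k$ again, we find
\[
36\,\nu_k^2\zeta\le b^2\log t\le b^2\log b+bt\le2t^2,
\qquad
6\Big(\omega+\frac{L_G\eta}{2}\Big)\zeta\le c\log t\le c\log c+t\le2t .
\]
Now \eqref{t-bound} gives $t\le t/3+t/\sqrt{18}+t/3<t$, a contradiction. Thus
$t\le\Theta_k$.

By the Cauchy--Schwarz inequality and the last part of \eqref{three},
\[
\sum_{j=0}^k\|\tG_j\|_*
\le\kappa_\circ\sqrt{k+1}\,\Big(\sum_{j=0}^k\tr(U_j)\Big)^{1/2}
\le\kappa_\circ\sqrt{k+1}\,r_k,
\]
and \eqref{rate} follows on taking expectations. For an unbiased oracle,
$\|G_j\|_*\le\mathbb{E}_j[\|\tG_j\|_*]$ by convexity of the norm, which gives
\eqref{truerate}.
\end{proof}

\noindent
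Theorem~\ref{thm:main} contains \cite[Theorem~3.10]{GT26}. Indeed, \eqref{var}
is the variance condition of that paper, because $\|D_j\|=\|Z_j\|_*$. The
constant used there is \eqref{Theta} with $1/\sqrt{N\varsigma}$ replaced by
$e^{\kappa_d/(2N)}$, where
\[
\kappa_d=-\sum_{\ell=1}^Ld_\ell\log d_\ell-N\log\varsigma\ \ge\ -N\log(N\varsigma),
\]
and is therefore at least as large as ours. The rates of
\cite[Corollary~3.11]{GT26} result from inserting
$\nu_k^2=\sigma^2\sum_{j=0}^k(j+1)^{-\alpha}$ in \eqref{Theta}. For example,
\eqref{truerate} is $\calO(1/\sqrt{k+1})$ when $\alpha>1$.

The intermediate bound $\mathbb{E}[\sum_\ell\tr(\Gamma_{k,\ell}^{1/2})]\le\Theta_k$
of \cite[Theorem~3.9]{GT26} is no longer needed, but is easily recovered. Let
$\rho_j=\tr(\Gamma_j^{1/2})$ and $C=\Gamma_j^{-1/2}\Gamma_{j-1}^{1/2}$. Since
$CC^T\preceq I_N$, the spectral norm of $C$ is at most one, and
Assumption~\ref{ass:id} gives
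\begin{equation}\label{rho}
\ip{\tG_j,D_j}=\rho_j-\tr\big(C\,\Gamma_{j-1}^{1/2}\big)\ge\rho_j-\rho_{j-1}.
\end{equation}
As $\rho_{-1}=N\sqrt\varsigma$ and $\rho_k\ge r_k$, both \eqref{t-bound} and
\eqref{zeta-bound} hold with $t=\E{\rho_k}$. Hence $\E{\rho_k}\le\Theta_k$ as
above, and it remains to note that $\sum_\ell\tr(\Gamma_{k,\ell}^{1/2})\le\rho_k$.

\subsection{Adding bias and momentum}

Unbiasedness may be dropped at a small cost in the constant.

\inbox{\begin{corollary}\label{cor:bias}\rm
Under Assumptions~\ref{ass:low} to \ref{ass:comp} and \eqref{var},
\begin{equation}\label{biased}
\frac1{k+1}\sum_{j=0}^k\E{\|G_j\|_*}
\le\frac{(\kappa_\circ+\frac12)\,\Theta_k}{\sqrt{k+1}}.
\end{equation}
\end{corollary}}

\begin{proof}
By \eqref{zeta-bound} and $t\le\Theta_k$, we have $\zeta\le4N\log\Theta_k$.
This bound exceeds one, so it also bounds $\sqrt\zeta$. Using \eqref{ulog} with
$\Theta_k$ in place of $t$, we obtain
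$\omega\sqrt\zeta\le\frac16c\log\Theta_k\le\frac13\Theta_k$. Moreover
$\nu_k\le\frac1{12}\Theta_k$. The Cauchy--Schwarz inequality and \eqref{var}
now give
\[
\sum_{j=0}^k\E{\|\tG_j-G_j\|_*}\le\sqrt{k+1}\,\big(\nu_k+\omega\sqrt\zeta\big)
\le\tfrac12\sqrt{k+1}\,\Theta_k,
\]
which we add to \eqref{rate}.
\end{proof}

\noindent
Momentum is one example of a biased oracle. The variant \textsf{ADPREC.MM} of
\cite{GT26} replaces $\tG_k$, throughout Step~2, by
\[
M_0=\tG_0,\qquad M_k=\mu_kM_{k-1}+(1-\mu_k)\tG_k\quad(k\ge1),
\qquad 0\le\mu_k\le\mu_{\max}<1 .
\]

\inbox{\begin{corollary}\label{cor:mom}\rm
Let \textsf{ADPREC.MM} be applied to \eqref{problem} under
Assumptions~\ref{ass:low} to \ref{ass:comp}, with $M_k$ replacing $\tG_k$ in
Assumption~\ref{ass:id}. Suppose that
$\sigma_k^2=\sum_{j=0}^k\mathbb{E}[\|\tG_j-G_j\|_*^2]$ is finite and let
$q=\mu_{\max}/(1-\mu_{\max})$. Then \eqref{biased} holds, with $\Theta_k$
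computed from
\[
\nu_k^2=(2+12q^2)\,\sigma_k^2\qquad\mbox{and}\qquad\omega^2=6q^2L_G^2\eta^2 .
\]
\end{corollary}}

\begin{proof}
We use the standard recurrence for the momentum error (see
\cite{CutkMeht20} for instance),
\[
M_j-G_j=\mu_j(M_{j-1}-G_{j-1})+\mu_j(G_{j-1}-G_j)+(1-\mu_j)(\tG_j-G_j)
\qquad(j\ge1),
\]
in which $\|G_{j-1}-G_j\|_*\le L_G\eta\|D_{j-1}\|\le L_G\eta\sqrt N$. By
induction, $m=(\sum_{j=0}^k\mathbb{E}[\|M_j-G_j\|_*^2])^{1/2}$ is finite.
Minkowski's inequality gives
$m\le\mu_{\max}m+\mu_{\max}L_G\eta\sqrt\zeta+\sigma_k$, so that
\[
m^2\le\big(\sigma_k+q\sigma_k+qL_G\eta\sqrt\zeta\big)^2
\le(2+4q^2)\sigma_k^2+4q^2L_G^2\eta^2\zeta\le\nu_k^2+\omega^2\zeta .
\]
This is \eqref{var} for the estimates $M_j$. The proofs of \eqref{rate} and
\eqref{biased} do not depend on how the estimates are generated, and therefore
apply to the $M_j$.
\end{proof}

\noindent
These values of $\nu_k$ and $\omega$ are those of \cite[Theorem~3.13]{GT26},
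where the bound has $\kappa_\circ+1$ in place of $\kappa_\circ+\frac12$ and two
further nonnegative terms.

\section{Application to existing algorithms}\label{sec:appl}

We consider one block at a time and omit its index.

\subsection{AdaNorm, AdaGrad and adaptive Muon}

For completeness, we recall from \cite[Section~4]{GT26} why these methods
satisfy Assumptions~\ref{ass:id} and \ref{ass:comp}. AdaNorm (Euclidean norm)
and adaptive Muon (spectral norm) use $\calU(W)=\|W\|_*^2I_d/d$. Their
preconditioner is a multiple $\gamma_kI_d$ of the identity. Both sides of the
first identity in Assumption~\ref{ass:id} then equal
$\|\tG_k\|_*^2/\sqrt{\gamma_k}$, and both sides of the second equal
$\|\tG_k\|_*^2/\gamma_k$. Full and diagonal AdaGrad act on vectors in the
Euclidean norm, with $\calU(w)$ equal to $ww^T$ or to its diagonal part. Here
$D_k=Z_k$, and the two common values are $\tG_k^T\Gamma_k^{-1/2}\tG_k$ and
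$\tG_k^T\Gamma_k^{-1}\tG_k$. In all four cases $\tr(\calU(W))=\|W\|_*^2$, so
$\kappa_\circ=1$.

\subsection{Shampoo \cite{GuptKoreSing18}}

On an $n\times m$ block with the Frobenius norm, Shampoo with stepsize
$\sqrt2\,\eta$ is defined by
\begin{equation}\label{shampoo}
P_j=\varsigma I_n+\sum_{i=0}^j\tG_i\tG_i^T,\qquad
Q_j=\varsigma I_m+\sum_{i=0}^j\tG_i^T\tG_i,\qquad
D_j=\sqrt2\,P_j^{-1/4}\tG_jQ_j^{-1/4}.
\end{equation}
Nonconvex rates for an AdamW-style version of this method are given in
\cite{LiDongLin26}. Our point is only that \eqref{shampoo} falls under the
proof above.

\inbox{\begin{corollary}\label{cor:shampoo}\rm
Theorem~\ref{thm:main} and Corollary~\ref{cor:bias} remain true if some or all
blocks are updated by \eqref{shampoo}, Assumptions~\ref{ass:id} and
\ref{ass:comp} being required only on the other blocks, provided that
$\kappa_\circ^2\ge\frac12$ and that each Shampoo block contributes
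$n_\ell+m_\ell$ to $N$ in place of $d_\ell$.
\end{corollary}}

\begin{proof}
Let a Shampoo block contribute the two diagonal blocks $\tG_j\tG_j^T$ and
$\tG_j^T\tG_j$ to $U_j$, and hence $P_j$ and $Q_j$ to the matrix $\Gamma_j$ of
\eqref{r-def}. It suffices to check its share of each inequality in
\eqref{three}. Its share of $\tr(U_j)$ is $2\|\tG_j\|_F^2$, which settles the
third. Since $\tr(P_j)+\tr(Q_j)\le r_j^2$, the first follows from
\[
\ip{\tG_j,D_j}_F=\sqrt2\,\|P_j^{-1/8}\tG_jQ_j^{-1/8}\|_F^2
\ge\frac{\sqrt2\,\|\tG_j\|_F^2}{\big(\tr(P_j)\tr(Q_j)\big)^{1/4}}
\ge\frac{2\|\tG_j\|_F^2}{r_j}.
\]
The second follows from $2\ip{A,B}_F\le\|A\|_F^2+\|B\|_F^2$, because
\[
\|D_j\|_F^2=2\,\ip{P_j^{-1/2}\tG_j,\tG_jQ_j^{-1/2}}_F
\le\tr\big(P_j^{-1}\tG_j\tG_j^T\big)+\tr\big(Q_j^{-1}\tG_j^T\tG_j\big).
\]
\end{proof}

\noindent
The change of potential matters here, since the inequality
$\ip{\tG_j,D_j}\ge\rho_j-\rho_{j-1}$ of \eqref{rho} fails for this $\Gamma_j$,
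even up to a constant factor. On a single $1\times2$ block with $\tG_0=(0,s)$
and $\tG_1=(1,0)$, we have $\ip{\tG_1,D_1}\to0$ as $s\to\infty$, whereas
$\rho_1-\rho_0\ge\sqrt{1+\varsigma}-\sqrt\varsigma$.

\section{Conclusions}\label{sec:concl}

The main convergence theorem for \alg, with its explicit constant, follows from
two telescoping sums. The trace of the preconditioner accounts for the
decrease, its determinant accounts for the steplengths, and the
arithmetic-geometric mean inequality compares the two. The same proof handles
biased oracles, momentum-based preconditioners and two-sided Shampoo.

We have not revisited the separate result \cite[Theorem~3.14]{GT26}, in which
the step uses the momentum but the preconditioner does not, and which requires
an additional condition on the stepsize or on the steps. It would be
interesting to know whether the potential $r_k$ allows that condition to be
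removed.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{CutkMeht20} A.~Cutkosky and H.~Mehta.
Momentum improves normalized SGD.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem{DuchHazaSing11} J.~Duchi, E.~Hazan and Y.~Singer.
Adaptive subgradient methods for online learning and stochastic optimization.
\emph{Journal of Machine Learning Research}, 12:2121--2159, 2011.

\bibitem{GT26} S.~Gratton and Ph.~L.~Toint.
A unified convergence theory for adaptive first-order methods in the nonconvex
case, including AdaNorm, full and diagonal AdaGrad and adaptive Muon.
arXiv:2604.17423, version of 27 August 2026.

\bibitem{GT26async} S.~Gratton and Ph.~L.~Toint.
Stochastic convergence of parallel asynchronous adaptive first-order methods.
arXiv:2606.01787, 2026.

\bibitem{GuptKoreSing17} V.~Gupta, T.~Koren and Y.~Singer.
A unified approach to adaptive regularization in online and stochastic
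optimization. arXiv:1706.06569, 2017.

\bibitem{GuptKoreSing18} V.~Gupta, T.~Koren and Y.~Singer.
Shampoo: preconditioned stochastic tensor optimization. arXiv:1802.09568, 2018.

\bibitem{HazaAgarKale07} E.~Hazan, A.~Agarwal and S.~Kale.
Logarithmic regret algorithms for online convex optimization.
\emph{Machine Learning}, 69:169--192, 2007.

\bibitem{Jordetal24} K.~Jordan et al.
Muon: an optimizer for hidden layers in neural networks. Online note, 2024.

\bibitem{Kova25} D.~Kovalev.
SGD with adaptive preconditioning: unified analysis and momentum acceleration.
arXiv:2506.23803, 2025.

\bibitem{LiDongLin26} H.~Li, Y.~Dong and Z.~Lin.
Convergence rate analysis of the AdamW-style Shampoo: unifying one-sided and
two-sided preconditioning. arXiv:2601.07326, 2026.

\bibitem{McMaStre10} H.~B.~McMahan and M.~Streeter.
Adaptive bound optimization for online convex optimization.
In \emph{Conference on Learning Theory}, 2010.

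\bibitem{StreMcMa10} M.~Streeter and H.~B.~McMahan.
Less regret via online conditioning. arXiv:1002.4862, 2010.

\bibitem{Vaswetal20} S.~Vaswani, I.~Laradji, F.~Kunstner, S.~Y.~Meng,
M.~Schmidt and S.~Lacoste-Julien.
Adaptive gradient methods converge faster with over-parameterization (but you
should do a line-search). arXiv:2006.06835, 2020.

\bibitem{WangZhanMaChen23} B.~Wang, H.~Zhang, Z.-M.~Ma and W.~Chen.
Convergence of AdaGrad for non-convex objectives: simple proofs and relaxed
assumptions. arXiv:2305.18471, 2023.

\bibitem{WardWuBott19} R.~Ward, X.~Wu and L.~Bottou.
AdaGrad stepsizes: sharp convergence over nonconvex landscapes.
arXiv:1806.01811, 2018.

\bibitem{Xieetal25} S.~Xie, T.~Wang, S.~Reddi, S.~Kumar and Z.~Li.
Structured preconditioners in adaptive optimization: a unified analysis.
arXiv:2503.10537, 2025.

\bibitem{XieWangWuLi25} S.~Xie, T.~Wang, B.~Wu and Z.~Li.
A tale of two geometries: adaptive optimizers and non-Euclidean descent.
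arXiv:2511.20584, 2025.

\bibitem{ZhanLiuScha25} M.~Zhang, Y.~Liu and H.~Schaeffer.
AdaGrad meets Muon: adaptive stepsizes for orthogonal updates.
arXiv preprint, 2025.

\end{thebibliography}}

\end{document}
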